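# Shrinkage Target PCA: Efficient Transfer Learning for Large Dimensional Panel Data

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the smallest asymptotic variance with which an entry of a partially observed target panel can be imputed with the help of an auxiliary panel. We attain this bound with shrinkage target-PCA, which shrinks the singular values of the auxiliary panel before pooling. Compared with the target-PCA theorem of Duan, Pelger and Xiong (2024), the variance has no correction terms for missing data and can be smaller by a power of the sample size. Factors may be weak in both panels, and the auxiliary panel may be arbitrarily wide. The bound is in general larger than the usual oracle variance, because the auxiliary loadings have to be learned. We also determine how much overlap in the observation pattern guarantees that the bound is attainable.

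## 1 Introduction

A panel of interest is often narrow and incomplete, while a wider panel driven by some of the same factors is available for the same dates. Duan, Pelger and Xiong (2024), henceforth DPX, exploit this with target-PCA. It applies principal component analysis (PCA) to a $T\times N_y$ target panel and a $T\times N_x$ auxiliary panel, combined with a scalar weight $\gamma\asymp N_x/N_y$.

Their main result, Theorem 2, is the asymptotic normality of the estimated loadings, factors and common components. It requires every factor to be strong in at least one panel. For the common components it also requires $N_y=O(N_x)$, $\sqrt T/N_y\to0$ and $\sqrt{N_y}/T\to0$. The variance contains correction terms for missing data that persist as the noise vanishes. Optimizing $\gamma$ selects the best member of one family of estimators, and leaves open how much an auxiliary panel can contribute.

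We answer this question. Let $F_t$ be the standardized factors, $\lambda_i$ the target loadings, $W$ the observation indicator, and $K=\Lambda_x^\top\Lambda_x/\sigma_x^2$ the signal strength of the auxiliary panel. The optimal asymptotic variance for the common component $F_t^\top\lambda_i$ is
$$
\Sigma_{ti}=\sigma_y^2F_t^\top\Big(\sum_sW_{si}F_sF_s^\top\Big)^{-1}F_t+\lambda_i^\top\Big(K^2\big(K+\tfrac{N_x}{T}I\big)^{-1}+\sigma_y^{-2}\sum_jW_{tj}\lambda_j\lambda_j^\top\Big)^{-1}\lambda_i. \tag{1}
$$

We improve the theorem of DPX in three ways. First, we construct an estimator with variance (1), and show that under Gaussian errors no estimator does better in the local asymptotic minimax sense. Second, we replace factor strength by a condition on the combined information. For $N_y=O(T)$, it says only that this information diverges, however slowly. We need no growth restriction on $N_x$, no distinct eigenvalues and no bound on condition numbers. Third, if $p$ factors are not covered by the auxiliary panel, it suffices that any $p+1$ target units are often observed together, and $p$ units do not suffice. DPX assume that any four units overlap. In their simplified model, (1) is therefore always attainable for $p\le3$, and can be unattainable for every $p\ge4$.

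The efficiency theory assumes independent errors with one variance per panel, as in the simplified model in which DPX compute optimal weights. Their general theorem allows weakly dependent errors. For heteroskedastic, locally dependent errors we remove the correction terms, but do not claim efficiency.

Our work builds on inference for a single incomplete panel (Bai and Ng, 2021; Xiong and Pelger, 2023). Su and Wang (2025) develop least squares inference under many missing patterns. Oracle variances are attained by Chen, Fan, Ma and Yan (2019) and Huang and Gu (2026) under random sampling, and by Yan and Wainwright (2024) under staggered adoption. That correction terms can be avoided in a single panel is thus known. With two panels, the oracle variance has $K$ in place of $K^2(K+\frac{N_x}{T}I)^{-1}$, and we show that it is in general unattainable.

Our work also relates to transfer learning for factor models. Gu, Lyu and Wang (2026) obtain adaptive rates when source and target factors differ, and He, Liu, Sun and Wang (2025) improve rates for weak factors. Brini and Seregina (2026) give a limit theory that nests target-PCA for complete panels. Tao (2026) uses an auxiliary block that contains all factors. To our knowledge, no earlier work gives an exact efficiency bound covering auxiliary panels of arbitrary width and strength.

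The closest precedent for our weights is optimally weighted PCA (Hong, Yang, Fessler and Balzano, 2023; Baharav, Nicol, Irizarry and Ma, 2025). These papers study subspace recovery for complete matrices of proportional dimensions. For large signals, our shrunken singular values agree to first order with the SVD-Stack weights of Baharav et al. For one wide matrix, the cost of learning the loadings appears in the rates of Cai and Zhang (2018) and the variances of Yan, Chen and Fan (2024). The shrinkage formula is that of Efron and Morris (1972), and the gap between in-sample and out-of-sample scores that it corrects was studied by Lee, Zou and Wright (2010).

Section 2 presents the model and the estimator, and Section 3 gives two examples. Sections 4 and 5 contain the assumptions and the main results. Section 6 treats insufficient overlap and dependent errors. All proofs are in the Appendix.

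## 2 Model Setup

### 2.1 Model

The target and auxiliary panels are
$$
Y=F\Lambda_y^\top+e_y\in\mathbb R^{T\times N_y},\qquad X=F\Lambda_x^\top+e_x\in\mathbb R^{T\times N_x}.
$$
The total number of factors $k$ is fixed and known, and $T,N_x,N_y\to\infty$. Either loading matrix may be rank deficient. We write $F_s$, $\lambda_j$ and $\lambda_{x,j}$ for the rows of $F$, $\Lambda_y$ and $\Lambda_x$, and $C=F\Lambda_y^\top$. We fix an entry $(t,i)$ and normalize $\sum_{s\ne t}F_sF_s^\top=TI$.

### 2.2 Observation Patterns

The panel $X$ is complete, and $Y_{sj}$ is observed if $W_{sj}=1$. We condition on $F$, $\Lambda_x$, $\Lambda_y$ and $W$, so missingness may depend on both factors and loadings. For a set $\Omega$ of units, $Q_\Omega$ is the set of periods in which all of them are observed.

### 2.3 Main Objective and Key Challenges

Our objective is efficient inference on $C_{ti}$, whether or not $Y_{ti}$ is observed. Define
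$$
K=\sigma_x^{-2}\Lambda_x^\top\Lambda_x,\qquad \mathcal J=K^2\big(K+\tfrac{N_x}{T}I\big)^{-1},\qquad \mathcal G_i=\sigma_y^{-2}\sum_sW_{si}F_sF_s^\top,
$$
$$
\mathcal I_s=\mathcal J+\sigma_y^{-2}\sum_jW_{sj}\lambda_j\lambda_j^\top,\qquad \mathcal I=\mathcal J+\sigma_y^{-2}\Lambda_y^\top\Lambda_y .
$$
Then $\Sigma_{ti}=F_t^\top\mathcal G_i^{-1}F_t+\lambda_i^\top\mathcal I_t^{-1}\lambda_i$. We call $\mathcal J$ the transferable information. Let $\mu$ be the smallest eigenvalue of $\mathcal I$, and let $h_j=\lambda_j^\top\mathcal I^{-1}\lambda_j$.

There are two challenges. The noise in $X$ can be far larger than the signal of a factor specific to $Y$, so the panels cannot simply be pooled. In addition, the eigenvalues of $\mathcal I$ can have very different orders, and errors in weak directions must not contaminate strong ones.

### 2.4 Estimator

Delete period $t$ and target unit $i$. We call the remaining data $(X^\circ,Y^\circ)$ the training sample. Shrinkage target-PCA has four steps.

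**Step 1: Pilot.** From the training sample, compute an estimate $\tilde C$ of the common component $C^\circ$ of $Y^\circ$ with
$$
\|\tilde C-C^\circ\|_F^2=O_p(T+N_y). \tag{2}
$$
Section 5.1 provides such estimates. Let $\hat\sigma_y^2$ be the mean squared residual on the observed entries.

**Step 2: Shrinkage.** Let $d_1\ge d_2\ge\cdots$ be the singular values of $X^\circ$, and let $\hat UD\hat V^\top$ be its rank-$k$ singular value decomposition. Set
$$
\hat\nu=\frac{\sum_{l>k}d_l^2}{T-1-k},\qquad\hat\sigma_x^2=\frac{\hat\nu}{N_x},\qquad\tilde D=D-\hat\nu D^{-1}.
$$
Form the pooled training panel and its counterpart for period $t$:
$$
Z=\big[\hat U\tilde D/\hat\sigma_x,\ \ Y^\circ/\hat\sigma_y\big],\qquad z=\big(\hat V^\top X_t/\hat\sigma_x,\ \ (Y_{tj}/\hat\sigma_y)_{j\ne i}\big).
$$
Thus $X$ is replaced by $k$ fully observed auxiliary columns. Only the in-sample scores are shrunk.

**Step 3: Iterated PCA.** Let $\mathcal P_W$ set the unobserved entries of a matrix to zero, and let $\mathcal P_W^\perp$ set the observed ones to zero. Start from $M_0=[0,\tilde C/\hat\sigma_y]$. Let $M_{m+1}$ be the best rank-$k$ approximation of $\mathcal P_WZ+\mathcal P_W^\perp M_m$, as in the EM algorithm of Stock and Watson (2002). Stop after $\lceil\log^2(T+N_y)\rceil$ iterations, and factor the result as $\hat F\hat L^\top$ with $k$ columns in each factor.

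**Step 4: Regressions.** Obtain $\hat\lambda_i$ by regressing the observed $Y_{si}$, $s\ne t$, on $\hat F_s$. Obtain $\hat F_t$ by regressing the observed coordinates of $z$ on the rows of $\hat L$. With $W_s$ the diagonal indicator matrix of the columns of $Z$ observed in period $s$, set
$$
\hat C_{ti}=\hat F_t^\top\hat\lambda_i,\qquad
\hat\Sigma_{ti}=\hat\sigma_y^2\hat F_t^\top\Big(\sum_{s\ne t}W_{si}\hat F_s\hat F_s^\top\Big)^{-1}\hat F_t+\hat\lambda_i^\top(\hat L^\top W_t\hat L)^{-1}\hat\lambda_i .
$$
Neither quantity depends on the factorization chosen in Step 3. Steps 2–4 need no target weight and no knowledge of which factors are shared.

## 3 Two Sources of the Efficiency Gain

The following examples are special cases of Theorems 2 and 3. In both, factors and target loadings are i.i.d. with identity covariance, and target entries are observed independently with probability $\pi$.

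### 3.1 Effect 1: Removing the Missingness Correction

Let $k=1$ and $N_x\asymp N_y$, and let the auxiliary loadings have unit variance. By Proposition 2 of DPX, the variance of target-PCA at the best $\gamma$ is
$$
\frac{\sigma_y^2F_t^2}{\pi T}+\frac{\lambda_i^2}{N_x/\sigma_x^2+\pi N_y/\sigma_y^2}+\frac{1-\pi}{\pi T}\,\mathrm{Var}(F_t^2)\,\lambda_i^2F_t^2 .
$$
The variance (1) consists of the first two terms. The ratio of the two variances is unbounded as the noise decreases.

### 3.2 Effect 2: Transferring a Weak Auxiliary Signal

Let $k=2$, $\sigma_x=\sigma_y=1$ and $K=\mathrm{diag}(N_x,\kappa)$, with bounded auxiliary loadings and $\kappa=o(N_x)$. The variance in Theorem 2 of DPX is then the same as if $X$ did not contain the second factor. In (1), estimating this factor contributes
$$
\frac{\lambda_{i2}^2}{\pi N_y+\kappa^2/(\kappa+N_x/T)} .
$$
Take $N_y=T^{2/3}$, $N_x=T^2$, $\kappa=T^{0.9}$ and $\lambda_{i2}\neq0$. Target-PCA has variance of order $T^{-2/3}$, and our estimator has variance of order $T^{-0.8}$. The oracle variance has order $T^{-0.9}$ and is unattainable.

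## 4 Assumptions

**Assumption 1 (Observation pattern).** There are constants $q\in(0,1)$ and $p\in\{0,\dots,k\}$ such that:

1. $\mathcal I_s\succeq q\mathcal I$ for every period $s$.
2. $\mathcal I^{-1/2}\mathcal J\mathcal I^{-1/2}$ has at least $k-p$ eigenvalues that are at least $q$.
3. $\sum_{s\in Q_\Omega}F_sF_s^\top\succeq qTI$ for every set $\Omega$ of at most $p+1$ target units.

Part 2 says that $X$ covers all but $p$ factors, and is vacuous for $p=k$. Part 3 holds for every $p$ if the complete periods contain a fixed share of the factor variation, as is typical for block, staggered and mixed-frequency patterns. For $p=0$, no two target units need to overlap, and $Y$ may be entirely missing in some periods.

**Assumption 2 (Factor model).**

1. The errors are independent, with mean zero and bounded fifth absolute moments. Their variances are fixed constants $\sigma_x^2>0$ in $X$ and $\sigma_y^2>0$ in $Y$.
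2. $T^{-1}\sum_s\|F_s\|^4=O(1)$ and $\|F_t\|\asymp1$.
3. $\|\Lambda_x\|^2=O(N_x)$, $\|\Lambda_y\|^2=O(N_y)$, $\max_jh_j\to0$ and $\max_j\lambda_{x,j}^\top(K+\mu I)^{-1}\lambda_{x,j}\to0$.
4. $\epsilon^2:=(1+N_y/T)/\mu\to0$.

Part 4 is the only lower bound on factor strength. For bounded loadings, it implies part 3.

We compare these assumptions with Example 1 and Assumption G2 of DPX, reading their positivity conditions as uniform over units and periods. By the *DPX model* we mean the following conditions.

- The $F_s$ are i.i.d. with nonsingular second moment, and the $\lambda_{x,j}$ are i.i.d. with second moment $\Sigma_{\Lambda_x}$. Factors and loadings have bounded fourth moments.
- The errors satisfy Assumption 2.1. The factors, the errors and $(\Lambda_x,\Lambda_y,W)$ are mutually independent.
- $N_y=O(N_x)$. For some $c>0$, with probability tending to one, $\Sigma_{\Lambda_x}+N_y^{-1}\sum_jW_{sj}\lambda_j\lambda_j^\top\succeq cI$ for all $s$, and any four target units are jointly observed in at least $cT$ periods.

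**Proposition 1.** *In the DPX model, let $p=k-\mathrm{rank}(\Sigma_{\Lambda_x})$, $\log N_y=o(T)$ and $\mathbb P(F_t=0)=0$. Suppose that $p\le3$, or that any $p+1$ target units are jointly observed in at least $cT$ periods. Then Assumptions 1 and 2 hold in probability, with $1/\mu=O_p(1/N_y)$ and $h_i=O_p(1/N_y)$.*

## 5 Inferential Theory

### 5.1 Consistency

Under the assumptions of Theorem 1 of DPX, the factors and target loadings estimated by target-PCA have average squared errors $O_p(1/\min(N_y,T))$. Hence target-PCA satisfies (2) and can serve as the pilot. The next result gives the same rate when factors are weak in both panels.

Let $V$ have $k$ orthonormal columns and one row per column of $Z$, and let $V_x$ be its auxiliary rows. Call $V$ *$q$-regular* if $V^\top W_sV\succeq qI$ for all $s$, and $V_x^\top V_x$ has at least $k-p$ eigenvalues that are at least $q$. Consider
$$
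\min_{a,V}\ \big\|\mathcal P_W(Z^\dagger-aV^\top)\big\|_F,\qquad Z^\dagger=[\hat U\tilde D,\ Y^\circ]. \tag{3}
$$

**Theorem 1.** *Under Assumptions 1 and 2, the target block $\tilde C$ of the fitted matrix in (3) satisfies (2) in each of the following cases.*

1. *$V$ ranges over the $q_0$-regular matrices, for any sufficiently small constant $q_0>0$.*
2. *The complete periods $Q$ satisfy $\sum_{s\in Q}F_sF_s^\top\succeq qTI$, and $V$ is fixed at the top $k$ right singular vectors of the rows of $Z^\dagger$ in $Q$.*

The second pilot needs only singular value decompositions and regressions. The first covers all of Assumption 1, but it is nonconvex and we make no claim about its computational cost.

### 5.2 Asymptotic Normality

**Theorem 2.** *Suppose that Assumptions 1 and 2 and condition (2) hold, and let $\eta=(1+N_y/T)/\sqrt\mu$. There is an invertible random matrix $H$ such that:*

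1. *If $T\eta^2h_i\to0$, the loadings satisfy*
$$\mathcal G_i^{1/2}(H^{-1}\hat\lambda_i-\lambda_i)\overset d\to\mathcal N(0,I).$$
2. *If $\eta\to0$, the factors satisfy*
$$\mathcal I_t^{1/2}(H^\top\hat F_t-F_t)\overset d\to\mathcal N(0,I).$$
3. *If $\eta^2h_i=o(h_i+1/T)$, and in particular if $N_y=O(T)$ or $h_i=O(1/N_y)$, the common component satisfies*
$$\Sigma_{ti}^{-1/2}(\hat C_{ti}-C_{ti})\overset d\to\mathcal N(0,1),\qquad\hat\Sigma_{ti}/\Sigma_{ti}\overset p\to1 .$$

Since $\sum_jh_j\le k\sigma_y^2$, the condition $h_i=O(1/N_y)$ describes a typical unit. In the setting of Proposition 1, part 1 needs only $\sqrt T/N_y\to0$, part 2 only $\sqrt{N_y}/T\to0$, and part 3 no further condition. Factors that are strong in $X$ are estimated at rate $\sqrt{N_x}$, even if they are also strong in $Y$. The corresponding rate in DPX is $\sqrt{\min(N_y,T)}$.

### 5.3 Efficiency

Let the errors be Gaussian. Let the unobserved auxiliary loadings be i.i.d. $\mathcal N(0,\sigma_x^2K/N_x)$, independent of the errors, where $K\succeq0$ is deterministic and $\|K\|=O(N_x)$. Define the quantities of Section 2.3 from this $K$, and set
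$$
g_F=\Sigma_{ti}^{-1/2}\mathcal I_t^{-1}\lambda_i,\qquad g_\lambda=\Sigma_{ti}^{-1/2}\mathcal G_i^{-1}F_t .
$$
Let $\mathbb E_u$ and $C_{ti}(u)$ refer to the model with $F_t+ug_F$ and $\lambda_i+ug_\lambda$ in place of $F_t$ and $\lambda_i$.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, with the two conditions on $\Lambda_x$ in Assumption 2.3 replaced by this loading distribution. For every estimator $\check C$ and every bounded, continuous, nondecreasing $\ell\ge0$,*
$$
\lim_{B\to\infty}\ \liminf_{T,N_x,N_y\to\infty}\ \sup_{|u|\le B}\ \mathbb E_u\,\ell\big(\Sigma_{ti}^{-1/2}|\check C-C_{ti}(u)|\big)\ \ge\ \mathbb E\,\ell(|\mathcal N(0,1)|).
$$
*Under the condition of Theorem 2.3, $\hat C_{ti}$ with a pilot from Theorem 1 attains equality.*

The risk averages over $\Lambda_x$, so the lower bound also applies to the worst case over fixed auxiliary loadings. It holds even if all other factor values, all other target loadings, $K$ and the error variances are known.

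## 6 Extensions

### 6.1 Insufficient Overlap

The number $p+1$ in Assumption 1.3 cannot be lowered, even if the factors are known to be i.i.d. standard normal.

**Proposition 2.** *For every $p\ge1$ there are two sequences of models, differing only in their target loadings, with these properties. The factors and errors are i.i.d. Gaussian. Assumptions 1 and 2 hold in probability, except that Assumption 1.3 holds only for sets of at most $p$ units. No estimator satisfies $\Sigma_{ti}^{-1/2}(\check C-C_{ti})\overset d\to\mathcal N(0,1)$ under both sequences. For $p\ge4$, both belong to the DPX model.*

### 6.2 Dependent Errors

Let the errors have mean zero, bounded fifth absolute moments and otherwise arbitrary variances. Fix an integer $m_0$ and a graph of bounded degree on the units of both panels. Call two entries neighbors if their periods differ by at most $m_0$ and their units are equal or adjacent. Assume that two sets of errors are independent whenever no entry of one is a neighbor of an entry of the other.

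Let $N_y=O(N_x)$ and $\gamma\asymp N_x/N_y$. Write $[\gamma^{-1/2}X,Y]=FL^\top+e$, and put $W_{sj}=1$ for auxiliary units. Form the training sample by deleting the periods within $m_0$ of $t$, unit $i$ and its adjacent units. Apply Steps 3 and 4 to this weighted panel, with $\hat\sigma_y=1$ and a pilot satisfying (2).

**Proposition 3.** *Suppose that factors and loadings are bounded, $\sum_jW_{sj}L_jL_j^\top\succeq qN_yI$ for all $s$, $\Lambda_x^\top\Lambda_x/N_x$ has at least $k-p$ eigenvalues that are at least $q$, and Assumption 1.3 holds. Then*
$$
\begin{aligned}
\hat C_{ti}-C_{ti}={}&F_t^\top\Big(\sum_sW_{si}F_sF_s^\top\Big)^{-1}\sum_sW_{si}F_se_{si}\\
&+\lambda_i^\top\Big(\sum_jW_{tj}L_jL_j^\top\Big)^{-1}\sum_jW_{tj}L_je_{tj}+o_p(T^{-1/2}+N_y^{-1/2}).
\end{aligned}
$$

The two leading terms are the errors of regressions on the true factors and the true loadings. No missingness correction appears.

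## 7 Conclusion

An auxiliary panel with signal strength $K$ supplies the information $K^2(K+\frac{N_x}{T}I)^{-1}$ for imputing the target. Shrinking its singular values and then fitting the pooled panel extracts all of this information, including that on weak factors, and removes the missingness corrections of target-PCA. The efficiency bounds under dependent errors and under insufficient overlap remain open.

## Appendix: Proofs

### A.1 Notation and Tools

The matrix $F$ now contains only the training periods, so $U=F/\sqrt T$ has orthonormal columns. We write $P_A$ for the projection on the column space of $A$, and $P_A^\perp=I-P_A$. For matrices, $\|\cdot\|$ and $O_p(\cdot)$ refer to the operator norm. Put $\omega=\sqrt{T+N_y}$, so that $\epsilon=\omega/\sqrt{T\mu}$ and $\eta=\omega\epsilon/\sqrt T$. Let
$$
L_0=\begin{bmatrix}\mathcal J^{1/2}\\ \Lambda_y^\circ/\sigma_y\end{bmatrix},\qquad\mathcal I_0=L_0^\top L_0,\qquad V_0=L_0\mathcal I_0^{-1/2}.
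$$
Because $h_i\to0$ and $\|F_t\|=O(1)$, deleting unit $i$ and period $t$ changes $\mathcal I$, $\mathcal I_s$ and $\mathcal G_i$ by factors $1+o(1)$ in the semidefinite order. After halving $q$, the matrix $V_0$ is $q$-regular and Assumption 1.3 holds in the training sample.

We use two published results.

**(T1)** (Vershynin, 2011, Theorem 1.1.) Let $A$ be $N\times n$ with independent centered entries and bounded fifth absolute moments, and let $B$ be a deterministic $m\times N$ matrix. Then $\mathbb E\|BA\|\le c\|B\|(\sqrt m+\sqrt n)$, where $c$ depends only on the moment bound.

**(T2)** (Kittaneh, 1985; Araki and Yamagami, 1981.) For symmetric $A,B$ and Lipschitz $f$, $\|f(A)-f(B)\|_F\le\mathrm{Lip}(f)\|A-B\|_F$. By symmetric dilation, this also holds for rectangular matrices when $f(0)=0$ and $f$ acts on singular values. Moreover, $\||A|-|B|\|_F\le\sqrt2\|A-B\|_F$, where $|A|=(A^\top A)^{1/2}$.

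### A.2 Proof of Theorem 1

The first lemma makes quantitative the use of $(k+1)$-subsets and minors in the identification results of Pimentel-Alarcón, Boston and Nowak (2015) and Tsakiris (2020). The Bernoulli representation in its proof is familiar from determinantal processes (Hough et al., 2006).

**Lemma 1.** *Let Assumption 1.3 hold and let $V$ be $q$-regular. Every matrix $\xi=Fb^\top+aV^\top$ satisfies $\|\xi\|_F\le c_q\|\mathcal P_W\xi\|_F$, where $c_q=3q^{-(k+2)/2}$.*

*Proof.* For a set $\Omega$ of $k+1$ panel columns, let $\phi_\Omega(v)$ be the minor of $[V,v]$ with rows $\Omega$. It is linear in $v$ and vanishes on the column space of $V$. Let $\mathcal A$ be the family of such sets with at most $p+1$ target columns, that is, with at least $k-p$ auxiliary columns. We claim that
$$
\sum_{\Omega\in\mathcal A}\phi_\Omega(v)^2\ge q^{k-p}\|P_V^\perp v\|^2. \tag{4}
$$
We may assume that $B=[V,v]$ has orthonormal columns. Let $\theta_l\in[0,1]$ be the eigenvalues of $B_x^\top B_x$, and let $n(\Omega)$ count the auxiliary columns in $\Omega$. The Cauchy–Binet formula gives
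$$
\sum_\Omega r^{n(\Omega)}\phi_\Omega(v)^2=\det\big(I+(r-1)B_x^\top B_x\big)=\prod_l(1-\theta_l+\theta_lr).
$$
So the left side of (4) is the probability that a sum of independent Bernoulli($\theta_l$) variables is at least $k-p$. By interlacing, $k-p$ of the $\theta_l$ are at least $q$. This proves (4).

By the Cauchy–Binet formula and Hadamard's inequality, $\sum_{\Omega:\,s\in Q_\Omega}\phi_\Omega(\xi_s)^2\le\|W_s\xi_s\|^2$ for each row $\xi_s$. Also, $\phi_\Omega(\xi_s)=\phi_\Omega(bF_s)$ is linear in $F_s$. Assumption 1.3 and (4) therefore give
$$
\|\mathcal P_W\xi\|_F^2\ge\sum_{\Omega\in\mathcal A}\sum_{s\in Q_\Omega}\phi_\Omega(bF_s)^2\ge q\sum_{\Omega\in\mathcal A}\sum_s\phi_\Omega(bF_s)^2\ge q^{k+1}\|\xi P_V^\perp\|_F^2 .
$$
Finally, regularity gives $\sqrt q\|\xi P_V\|_F\le\|\mathcal P_W(\xi P_V)\|_F\le\|\mathcal P_W\xi\|_F+\|\xi P_V^\perp\|_F$. ∎

The second lemma shows that the shrunken panel behaves like $k$ units with loading matrix $\mathcal J^{1/2}$ and unit noise, whatever the size of $N_x$.

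**Lemma 2.** *Under Assumption 2, $\hat\sigma_x/\sigma_x=1+o_p(N_x^{-1/2})$. There are an orthogonal matrix $R$ and a matrix $A=\mathcal J^{1/2}+O_p(1)$, depending on the data only through $X^\circ$, such that*
$$
\hat U\tilde DR/\sigma_x=FA^\top+\mathcal E_x,\qquad R^\top\hat V^\top X_t/\sigma_x=AF_t+\varepsilon_x,
$$
*and the following hold.*

1. *$F^\top\mathcal E_x=0$ and $\mathcal E_x=O_p(\sqrt T)$. For deterministic unit vectors $w$, $w^\top\mathcal E_x\mathcal J^{1/2}\mathcal I^{-1/2}=O_p(1+\sqrt{T/\mu})$.*
2. *$\varepsilon_x=O_p(1)$ and $\mathcal I^{-1/2}\mathcal J^{1/2}\varepsilon_x=\Pi^\top(e_x)_t/\sigma_x+o_p(1)$. Here $\Pi$ is a function of $X^\circ$, its largest row norm is $o_p(1)$, and $\Pi^\top\Pi=\mathcal I^{-1/2}\mathcal J\mathcal I^{-1/2}+o_p(1)$.*

*Proof.* Take $\sigma_x=1$. Write $N=N_x$, $\tau=\sqrt N+\sqrt T$, $\Theta=\sqrt T\Lambda_x$, $X^\circ=U\Theta^\top+E$ and $\Xi=EE^\top-NI$.

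*Step 1: Noise bounds.* For deterministic unit vectors $w,w'$, independence gives $\mathbb E(w^\top\Xi w')^2=O(N)$ and $\mathbb E\|w^\top EP_\Theta\|^2\le k$. Hence $EP_\Theta=O_p(\sqrt T)$, and both $\Xi U$ and the diagonal part of $\Xi$ are $O_p(\sqrt{NT})$.

Split the rows of $E$ uniformly at random into $E_1$ and $E_2$. The off-diagonal part of $\Xi$ is four times the average over splits of the block $E_1E_2^\top$, padded with zeros. Applying (T1) twice gives $\mathbb E\|E_1E_2^\top\|\le c\sqrt T\,\mathbb E\|E_1\|=O(\tau\sqrt T)$. Thus
$$
\Xi=O_p(\tau\sqrt T),\qquad\|E\|\le\sqrt N+O_p(\sqrt T).
$$
The singular values of $X^\circ$ dominate those of $X^\circ P_\Theta^\perp=EP_\Theta^\perp$. Together with the Eckart–Young theorem, this yields
$$
\|EP_\Theta^\perp\|_F^2-k\|E\|^2\le\sum_{l>k}d_l^2\le\|P_U^\perp E\|_F^2 .
$$
Both bounds equal $(T-1-k)N+O_p(\tau\sqrt T)$. So $\hat\nu=N+O_p(\tau/\sqrt T)$, which proves the claim about $\hat\sigma_x$. The sum has at most $\min(T-1,N)-k$ nonzero terms, each at most $d_k^2$. Hence $d_k^2\ge\hat\nu$ and $D^{-1}=O_p(1/\tau)$.

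*Step 2: The noise after shrinkage.* Let $\hat\Xi=EE^\top-\hat\nu I$. From $\hat UD=X^\circ\hat V$ and $\hat V=X^{\circ\top}\hat UD^{-1}$, we obtain the identity
$$
\hat U\tilde D=U\Theta^\top\hat V+\tilde E,\qquad\tilde E=EP_\Theta B+\hat\Xi\hat UD^{-1}, \tag{5}
$$
where $B=\Theta U^\top\hat UD^{-1}=\hat V-E^\top\hat UD^{-1}=O_p(1)$. By Step 1, $\tilde E=O_p(\sqrt T)$, and so $P_U^\perp\hat U\tilde D=P_U^\perp\tilde E=O_p(\sqrt T)$.

Put $\bar A=\tilde D\hat U^\top U/\sqrt T$. Since $w^\top\hat\Xi U=O_p(\tau)$ and $D$ commutes with $\tilde D$,
$$
\begin{aligned}
w^\top\tilde E\bar A&=\big[w^\top EP_\Theta B+w^\top\hat\Xi UU^\top\hat UD^{-1}\big]\bar A+w^\top\hat\Xi\,(P_U^\perp\hat U\tilde D)\,D^{-1}\hat U^\top U/\sqrt T\\
&=O_p(1)\,\bar A+O_p(\sqrt T).
\end{aligned} \tag{6}
$$

*Step 3: The signal after shrinkage.* Let $\bar\Theta=\Theta+E^\top U$, $G=\bar\Theta^\top\bar\Theta$ and $G_0=TK+NI$. Then $G-G_0=\Theta^\top E^\top U+U^\top E\Theta+U^\top\Xi U$. Using $\|\Theta G_0^{-1/2}\|\le1$ and $G_0\succeq NI$, we get
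$$
S:=G_0^{-1/2}GG_0^{-1/2}=I+O_p(N^{-1/2}).
$$
Since $G^{1/2}=|S^{1/2}G_0^{1/2}|$ and $\|G_0\|=O(NT)$, (T2) gives $G^{1/2}=G_0^{1/2}+O_p(\sqrt T)$.

The matrix $\bar V=\bar\Theta G^{-1/2}$ has orthonormal columns. Because $G_0^{1/2}G^{-1/2}=O_p(1)$,
$$
P_U^\perp X^\circ\bar V=P_U^\perp(E\Theta+\Xi U)G_0^{-1/2}\cdot G_0^{1/2}G^{-1/2}=O_p(\sqrt T).
$$
So $X^\circ$ is within $O_p(\sqrt T)$, in Frobenius norm, of the block-diagonal matrix $X'=UG^{1/2}\bar V^\top+P_U^\perp X^\circ P_{\bar V}^\perp$.

Let $\psi(d)=(d-N/d)_+$ act on singular values. This function is 2-Lipschitz. Step 1 and $d_{k+1}\le\|E\|$ give $\hat U\tilde D\hat V^\top=\psi(X^\circ)+O_p(\sqrt T)$. Also, $\psi(X')^\top U=\bar V\psi(G^{1/2})$. Two applications of (T2) now give
$$
\sqrt T\,\hat V\bar A=\bar V\psi(G_0^{1/2})+O_p(\sqrt T).
$$
With $\Gamma=K(K+\frac NTI)^{-1}$, we have $\psi(G_0^{1/2})=\sqrt T\mathcal J^{1/2}=G_0^{1/2}\Gamma$. Moreover, $\bar VG_0^{1/2}=\bar\Theta+O_p(\sqrt T)$. Therefore
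$$
\hat V\bar A=\bar V\mathcal J^{1/2}+O_p(1)=(\Lambda_x+E^\top U/\sqrt T)\Gamma+O_p(1). \tag{7}
$$

*Step 4: Conclusion.* Take the polar decomposition $\bar A=RA$. By (7) and (T2), $A=|\hat V\bar A|=\mathcal J^{1/2}+O_p(1)$. In particular, $\bar A\mathcal I^{-1/2}=O_p(1)$. By (5), the two representations in the lemma hold with
$$
\mathcal E_x=P_U^\perp\tilde ER,\qquad\varepsilon_x=R^\top\big(\hat V^\top(e_x)_t-\tilde E^\top UF_t/\sqrt T\big).
$$
Part 1 follows from $R\mathcal J^{1/2}=\bar A+O_p(1)$ and (6) applied to $P_U^\perp w$.

As $(e_x)_t$ is independent of $X^\circ$, we have $\varepsilon_x=O_p(1)$. Applying (6) to the vector $UF_t$ gives the expansion in part 2, with $\Pi=\hat V\bar A\mathcal I^{-1/2}$. The first equality in (7) gives $\Pi^\top\Pi$. Finally,
$$
\Gamma\big(K+(\tfrac NT+\mu)I\big)\Gamma\preceq\mathcal J+\mu I\preceq2\mathcal I .
$$
So the second equality in (7) bounds the norm of row $j$ of $\Pi$, uniformly in $j$, by
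$$
\big(2\lambda_{x,j}^\top(K+\mu I)^{-1}\lambda_{x,j}\big)^{1/2}+\sqrt{2/N}\,\|U^\top E_{\cdot j}\|+O_p(\mu^{-1/2}).
$$
This is $o_p(1)$, because bounded fourth moments give $\max_j\|U^\top E_{\cdot j}\|=O_p(N^{1/4})$. ∎

Rotating the fully observed auxiliary columns by $R$ affects neither regularity nor any estimate for the target. We perform this rotation from now on.

*Proof of Theorem 1.* By Lemma 2 and (T1), $Z^\dagger=M+\mathcal E$ with $M=F[\sigma_xA^\top,\Lambda_y^{\circ\top}]$ and $\mathcal P_W\mathcal E=O_p(\omega)$. The loading matrix of $M$ differs from $L_0$ by an $O_p(1)$ perturbation and a fixed rescaling of its two blocks. Since $\mu\to\infty$, with probability tending to one the row space of $M$ has a $2q_0$-regular basis, for small $q_0$, and the $k$-th singular value of $M$ is at least $c\sqrt{T\mu}$.

In case 1, $M$ is feasible. A minimizer $\tilde M$ exists by compactness of the set of regular $V$. The difference $\xi=\tilde M-M$ has rank at most $2k$ and has the form required by Lemma 1. Hence
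$$
c_{q_0}^{-2}\|\xi\|_F^2\le\|\mathcal P_W\xi\|_F^2\le2\langle\mathcal P_W\mathcal E,\xi\rangle\le2\sqrt{2k}\,\|\mathcal P_W\mathcal E\|\,\|\xi\|_F, \tag{8}
$$
which gives (2).

In case 2, the rows in $Q$ satisfy $\|M_QP_V^\perp\|\le2\|\mathcal E_Q\|=O_p(\omega)$. The condition on $Q$ then gives $\|MP_V^\perp\|_F=O_p(\omega)$. So $P_V$ is within $O_p(\epsilon)$ of the projection on the row space of $M$, and $V$ is $q_0$-regular with probability tending to one. Apply (8) with signal $MP_V$ and noise $\mathcal E+MP_V^\perp$. ∎

### A.3 Proof of Theorem 2

Let $\mathcal T_0$ be the deterministic linear space of matrices $Fb^\top+aV_0^\top$. The orthogonal projection on it is $\mathcal QB=B-P_U^\perp BP_{V_0}^\perp$.

**Lemma 3.** *Let $L_0$ be any deterministic matrix such that $V_0$ is $q$-regular and the smallest eigenvalue of $\mathcal I_0$ has order $\mu$. Let Assumption 1.3 hold and let $\epsilon\to0$. Suppose that $Z=FL^\top+\mathcal E$, where*

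(a) *$\|\mathcal P_W\mathcal E\|+\sqrt T\|L-L_0\|+\|\mathcal P_W^\perp(M_0-FL^\top)\|_F=O_p(\omega)$;*

(b) *$\langle\xi,\mathcal P_W\mathcal E\rangle=O_p(1+\omega\epsilon)$ for deterministic $\xi\in\mathcal T_0$ with $\|\xi\|_F\le1$.*

*Then the output of Step 3 has a factorization $(F+\alpha)(L+\beta)^\top$ such that, for deterministic unit vectors $w$ and $v$,*
$$
\|\alpha\mathcal I_0^{1/2}\|+\sqrt T\|\beta\|=O_p(\omega),\qquad\|w^\top\alpha\mathcal I_0^{1/2}\|+\sqrt T\|v^\top\beta\|=O_p(1+\omega\epsilon). \tag{9}
$$

*Proof.* Let $M=FL^\top$, and let $\sigma$ be its $k$-th singular value. By (a), both $\omega/\sigma$ and $\|P_L-P_{V_0}\|$ are $O_p(\epsilon)$.

*Step 1: One truncation.* We use an expansion of the type in Vu, Chunikhina and Raich (2021). Let $\|B\|\le\sigma/2$, and let $M'=M+\Delta$ be the best rank-$k$ approximation of $M+B$. The residual $B-\Delta$ has norm at most $\|B\|$, so $\|\Delta\|\le2\|B\|$. We have
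$$
\Delta-(B-P_U^\perp BP_L^\perp)=P_U^\perp\Delta P_L^\perp-P_U(B-\Delta)-P_U^\perp(B-\Delta)P_L .
$$
The first term on the right equals $P_U^\perp\Delta M'^+\Delta P_L^\perp$, where $M'^+$ is the pseudoinverse. Its norm is at most $8\|B\|^2/\sigma$.

Since $P_{M'}^\perp M=-P_{M'}^\perp\Delta$, we have $\|P_UP_{M'}^\perp\|\le\|\Delta\|/\sigma$. As $B-\Delta=P_{M'}^\perp(B-\Delta)$, the second term has norm at most $2\|B\|^2/\sigma$. The same argument for row spaces bounds the third. All three terms have rank at most $k$, so
$$
\|\Delta-\mathcal QB\|_F\le c\|B\|\big(\|B\|/\sigma+\|P_L-P_{V_0}\|\big). \tag{10}
$$

*Step 2: Iteration.* By Lemma 1, the operator $\mathcal Q\mathcal P_W^\perp$ has norm at most $\theta=(1-c_q^{-2})^{1/2}<1$ with respect to $\|\cdot\|_F$. Put $\Delta_0=\mathcal P_W^\perp(M_0-M)$, and $\Delta_m=M_m-M$ for $m\ge1$. Then
$$
\Delta_{m+1}=\mathcal Q\mathcal P_W\mathcal E+\mathcal Q\mathcal P_W^\perp\Delta_m+r_m,
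$$
where $r_m$ is controlled by (10) with $B=\mathcal P_W\mathcal E+\mathcal P_W^\perp\Delta_m$.

Work on the event that the left side of (a) is at most $c_1\omega$, and put $c_2=(\sqrt{2k}\,c_1+1)/(1-\theta)$. If $\|\Delta_m\|_F\le c_2\omega$, then in large samples $\|B\|\le\sigma/2$ and $\|r_m\|_F\le c_3\omega\epsilon\le\omega$, with $c_3$ independent of $m$. It follows that $\|\Delta_{m+1}\|_F\le c_2\omega$, so these bounds hold for all $m$.

At the final iteration $\theta^m\omega\to0$. The final error $\Delta$ thus satisfies $\|\Delta\|_F=O_p(\omega)$ and
$$
\Big\|\Delta-\sum_{l<m}(\mathcal Q\mathcal P_W^\perp)^l\mathcal Q\mathcal P_W\mathcal E\Big\|_F=O_p(1+\omega\epsilon).
$$
For deterministic $B$ with $\|B\|_F\le1$, the matrix $\sum_{l<m}\mathcal Q(\mathcal P_W^\perp\mathcal Q)^lB$ is a deterministic element of $\mathcal T_0$ with norm at most $1/(1-\theta)$. Hence (b) gives
$$
\langle B,\Delta\rangle=O_p(1+\omega\epsilon). \tag{11}
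$$

*Step 3: Factorization.* Let $\beta=\Delta^\top F/T$. Then $L+\beta=(M+\Delta)^\top F/T$ and $(L+\beta)\mathcal I_0^{-1/2}=V_0+O_p(\epsilon)$. So $L+\beta$ spans the row space of $M+\Delta$, and $M+\Delta=(F+\alpha)(L+\beta)^\top$ with $F^\top\alpha=0$. Consequently,
$$
P_U^\perp\Delta V_0=\alpha(L+\beta)^\top V_0=\alpha\mathcal I_0^{1/2}\big(I+O_p(\epsilon)\big).
$$
Thus $\alpha\mathcal I_0^{1/2}=P_U^\perp\Delta V_0+O_p(\omega\epsilon)$, and (9) follows from $\|\Delta\|_F=O_p(\omega)$ and (11). ∎

*Proof of Theorem 2.*

*Step 1: The conditions of Lemma 3.* Assumptions 1.3 and 2.2 and the Cauchy–Schwarz inequality imply that each target unit is observed in at least $cT$ periods. By (2) and the triangle inequality, $\hat\sigma_y=\sigma_y+O_p(\omega/\sqrt{TN_y})$. Put $\rho_x=\sigma_x/\hat\sigma_x$ and $\rho_y=\sigma_y/\hat\sigma_y$. Then $Z=FL^\top+\mathcal E$ and $z=LF_t+\varepsilon$, where
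$$
L=\begin{bmatrix}\rho_xA\\ \rho_y\Lambda_y^\circ/\sigma_y\end{bmatrix},\qquad\mathcal E=[\rho_x\mathcal E_x,\ \rho_ye_y^\circ/\sigma_y],\qquad\varepsilon=\begin{bmatrix}\rho_x\varepsilon_x\\ \rho_y((e_y)_{tj})_{j\ne i}/\sigma_y\end{bmatrix}.
$$
Condition (a) follows from Lemma 2, (T1), (2) and the norm bounds in Assumption 2.3.

For (b), write $\xi=Fb^\top+aV_0^\top$ with $F^\top a=0$, so that $\|a\|_F\le1$. The target columns contribute $O_p(1)$ by Chebyshev's inequality. The auxiliary columns contribute $\rho_x\mathrm{tr}(a^\top\mathcal E_x\mathcal J^{1/2}\mathcal I_0^{-1/2})$, which is $O_p(1+\sqrt{T/\mu})$ by Lemma 2. This suffices, since $\sqrt{T/\mu}\le\omega\epsilon$.

Any two factorizations differ by an invertible $H$. We therefore take $\hat F=F+\alpha$, $\hat L=L+\beta$ and $H=I$. The errors of unit $i$ and period $t$ are independent of $\alpha$, $\beta$ and $L$.

*Step 2: Loadings.* Let $W_{(i)}=\mathrm{diag}(W_{si})_{s\ne t}$ and $e_{(i)}=((e_y)_{si})_{s\ne t}$. Then
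$$
\hat\lambda_i-\lambda_i=(\hat F^\top W_{(i)}\hat F)^{-1}\hat F^\top W_{(i)}(e_{(i)}-\alpha\lambda_i).
$$
By (9), $\alpha=O_p(\epsilon\sqrt T)$. So $\hat F^\top W_{(i)}\hat F=F^\top W_{(i)}F+o_p(T)$, and independence gives $\alpha^\top W_{(i)}e_{(i)}=o_p(\sqrt T)$. Also by (9), both $F^\top W_{(i)}\alpha\lambda_i$ and $\alpha^\top W_{(i)}\alpha\lambda_i$ are $O_p(\sqrt{Th_i}\,(1+\omega\epsilon))$. Since $h_i\to0$,
$$
\hat\lambda_i-\lambda_i=\zeta_\lambda+o_p(T^{-1/2})+O_p(\eta\sqrt{h_i}),\qquad\zeta_\lambda=(F^\top W_{(i)}F)^{-1}F^\top W_{(i)}e_{(i)}. \tag{12}
$$

*Step 3: Factors.* Let $V_1=\hat L\mathcal I_0^{-1/2}=V_0+O_p(\epsilon)$. Then
$$
\mathcal I_0^{1/2}(\hat F_t-F_t)=(V_1^\top W_tV_1)^{-1}V_1^\top W_t(\varepsilon-\beta F_t).
$$
Using $\varepsilon_x=O_p(1)$ for the auxiliary coordinates and independence for the others, we get $V_0^\top W_t\varepsilon=O_p(1)$ and $(V_1-V_0)^\top W_t\varepsilon=O_p(\epsilon)$. By (9), $V_1^\top W_t\beta F_t=O_p(T^{-1/2}+\eta)$. Hence
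$$
\mathcal I_0^{1/2}(\hat F_t-F_t-\zeta_F)=o_p(1)+O_p(\eta),\qquad\zeta_F=(L_0^\top W_tL_0)^{-1}L_0^\top W_t\varepsilon. \tag{13}
$$

*Step 4: Central limit theorem.* By Lemma 2,
$$
\mathcal I^{-1/2}L_0^\top W_t\varepsilon=\Pi^\top(e_x)_t/\sigma_x+\sigma_y^{-2}\sum_{j\ne i}W_{tj}\mathcal I^{-1/2}\lambda_j(e_y)_{tj}+o_p(1).
$$
Given the training sample, the leading sum has covariance $\mathcal I^{-1/2}\mathcal I_t\mathcal I^{-1/2}+o_p(1)$. It involves different errors from $\zeta_\lambda$. Its coefficients vanish uniformly, by Lemma 2 and $\max_jh_j\to0$. So do those of $\sqrt T\zeta_\lambda$, because $\max_s\|F_s\|^2=O(\sqrt T)$. Lyapunov's theorem gives
$$
(\mathcal G_i^{1/2}\zeta_\lambda,\ \mathcal I_t^{1/2}\zeta_F)\overset d\to\mathcal N(0,I_{2k}).
$$
With (12) and (13), this proves parts 1 and 2.

*Step 5: Common component.* Since $\eta/\sqrt\mu=\epsilon^2$, (13) implies $\hat F_t-F_t=o_p(1)$. The identity $\hat C_{ti}-C_{ti}=\hat F_t^\top(\hat\lambda_i-\lambda_i)+\lambda_i^\top(\hat F_t-F_t)$ then gives
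$$
\hat C_{ti}-C_{ti}=F_t^\top\zeta_\lambda+\lambda_i^\top\zeta_F+o_p(T^{-1/2}+\sqrt{h_i})+O_p(\eta\sqrt{h_i}). \tag{14}
$$
As $\Sigma_{ti}\asymp1/T+h_i$, asymptotic normality follows. Moreover, $\eta^2h_i=\epsilon^2(h_i+N_yh_i/T)$, which shows that each of the two special conditions in part 3 suffices.

By Steps 2 and 3, the two Gram matrices in $\hat\Sigma_{ti}$ equal $\sigma_y^2\mathcal G_i$ and $\mathcal I_t$ up to factors $1+o_p(1)$ in the semidefinite order. Also, $\hat F_t=F_t+o_p(1)$, and (12) gives $\mathcal I_t^{-1/2}(\hat\lambda_i-\lambda_i)=o_p(\Sigma_{ti}^{1/2})$. Hence $\hat\Sigma_{ti}/\Sigma_{ti}\overset p\to1$. ∎

### A.4 Proof of Theorem 3

Take $\sigma_x=1$. By construction,
$$
g_F^\top\mathcal I_tg_F+g_\lambda^\top\mathcal G_ig_\lambda=1. \tag{15}
$$
So $\|g_F\|=O(\mu^{-1/2})$ and $\|g_\lambda\|=O(T^{-1/2})$. For bounded $u$, it follows that $C_{ti}(u)=C_{ti}+\Sigma_{ti}^{1/2}(u+o(1))$.

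*Step 1: The auxiliary panel.* The law of $X^\circ$ does not depend on $u$. Let $\Psi=K/N_x$ and $P=\Psi(I+T\Psi)^{-1}$. Given $X^\circ$, the $\lambda_{x,j}$ are independent $\mathcal N(m_j,P)$. The posterior means $m_j$ are i.i.d. $\mathcal N(0,\Psi-P)$. Direct calculation gives
$$
N_x(\Psi-P)=\mathcal J,\qquad N_xP^2\preceq\mathcal J/T,\qquad P\preceq I/T .
$$
Put $f_u=F_t+ug_F$. Given $X^\circ$, the $X_{tj}$ are independent $\mathcal N(f_u^\top m_j,v_u)$, with $v_u=1+f_u^\top Pf_u\to1$. Furthermore,
$$
N_x(v_u-v_0)^2\le u^2\|f_u+f_0\|^2N_x\|Pg_F\|^2=O(1/T).
$$
Replacing $v_u$ by $v_0$ therefore changes the law by $O(1/T)$ in Kullback–Leibler divergence, and changes every bounded risk by $o(1)$. After this replacement, $X_t$ is conditionally a Gaussian shift in $u$ with information
$$
v_0^{-1}\sum_j(g_F^\top m_j)^2=g_F^\top\mathcal Jg_F+o_p(1).
$$

*Step 2: The target panel.* The mean of $Y_{ti}$ moves by $o(1)$, so this entry is negligible. The other observed entries of period $t$ and unit $i$ form a Gaussian shift in $u$. Since $\lambda_i^\top g_F$ and $F_t^\top g_\lambda$ lie in $[0,\Sigma_{ti}^{1/2}]$, its information is
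$$
g_F^\top(\mathcal I_t-\mathcal J)g_F+g_\lambda^\top\mathcal G_ig_\lambda+o(1).
$$

By (15), the log-likelihood ratio is $uS-u^2/2+o_p(1)$, with $S\overset d\to\mathcal N(0,1)$ under $u=0$. For such a family, the local asymptotic minimax theorem bounds the risk of estimating $u+o(1)$ from below by $\mathbb E\,\ell(|\mathcal N(0,1)|)$ (van der Vaart and Wellner, 1996, Theorem 3.11.5). This proves the lower bound.

*Step 3: Attainment.* The realized signal strength is $K'=K^{1/2}(I+O_p(N_x^{-1/2}))K^{1/2}$. By (T2), $K'^{1/2}=K^{1/2}+O_p(1)$. The function $x\mapsto x^2/\sqrt{x^2+N_x/T}$ is 2-Lipschitz, so the realized $\mathcal J'$ satisfies $\mathcal J'^{1/2}=\mathcal J^{1/2}+O_p(1)$. Thus $\mathcal I^{-1/2}(\mathcal J'-\mathcal J)\mathcal I^{-1/2}=o_p(1)$. For Gaussian loadings, $\max_j\lambda_{x,j}^\top K'^+\lambda_{x,j}=O_p(\log N_x/N_x)$.

For bounded $u$, $F_t$ moves by $o(1)$ and $\mathcal I^{-1/2}\lambda_i$ moves by $O((T\mu)^{-1/2})$, where $\eta(T\mu)^{-1/2}=\epsilon^2/\sqrt T$. Hence the assumptions and the condition of Theorem 2.3 hold for the realized design in probability, and its variance is $\Sigma_{ti}(1+o_p(1))$. Applying Theorem 2 conditionally on $\Lambda_x$, along any bounded sequence of values $u$, gives equality. ∎

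### A.5 Proof of Proposition 1

We may assume $\mathbb EF_sF_s^\top=I$. The normalization of Section 2.1 is then a transformation $I+o_p(1)$. Choose $c_1$ with $N_y\le c_1N_x$. Since $\mathcal J\succeq0$ and $\mathcal J\succeq K-\frac{N_x}TI$,
$$
\mathcal J\succeq\frac{N_y}{c_1N_x}\mathcal J\succeq\frac{N_y}{c_1}\big(\sigma_x^{-2}\Sigma_{\Lambda_x}-o_p(1)I\big).
$$
So $\mathcal I_s\succeq c_2N_yI$ for all $s$, with probability tending to one. Together with $\|\Lambda_y\|^2=O_p(N_y)$, this gives Assumptions 1.1 and 2.4 and the bounds on $\mu$ and $h_i$. On the range of $\Sigma_{\Lambda_x}$, the quadratic form of $\mathcal J$ is at least of order $N_x$, which gives Assumption 1.2.

For Assumption 1.3, truncate $F_s$ at a large constant norm. Given $W$, Hoeffding's inequality bounds the failure probability for each $\Omega$ by $2k^2e^{-c_3T}$. There are at most $(N_y+1)^{p+1}$ sets, so a union bound applies.

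Bounded fourth moments and $\mathbb P(F_t=0)=0$ give Assumption 2.2 and $\max_jh_j=O_p(N_y^{-1/2})$. The $\lambda_{x,j}$ lie in the range of $\Sigma_{\Lambda_x}$, so $\max_j\lambda_{x,j}^\top K^+\lambda_{x,j}=O_p(N_x^{-1/2})$. This gives Assumption 2.3. ∎

### A.6 Proof of Proposition 2

Let $k=p$, $\Lambda_x=0$, $N_x=N_y=T$ and $F_s\sim\mathcal N(0,I)$. Give each target unit an independent uniform type in $\{0,\dots,p\}$ and a random sign. Up to sign, type $l\ge1$ has the $l$-th coordinate vector as its loading. Type 0 has loading $\vartheta\mathbf 1$, with $\vartheta=1$ in one model and $\vartheta=1+T^{-1/2}$ in the other. In period $s$, exactly the units of type $s\bmod(p+1)$ are missing.

Any $p$ types span $\mathbb R^p$, and any $p$ units are jointly observed in at least $\lfloor T/(p+1)\rfloor$ periods. The stated assumptions therefore hold as in Proposition 1. Let unit $i$ have type 0 and positive sign, and let it be missing in period $t$.

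Reveal the types, the signs and the common components of all observed entries. The data are obtained from these by adding noise whose law does not depend on $\vartheta$. A period in which type 0 is missing reveals only $F_s$. A period in which type $l\ge1$ is missing reveals $(F_{sm})_{m\ne l}$ and a conditionally $\mathcal N(\vartheta a,\vartheta^2)$ variable, where $a=\sum_{m\ne l}F_{sm}$. The Kullback–Leibler divergence of this law from $\mathcal N(a,1)$ is at most $(\vartheta-1)^2(1+a^2/2)$.

The total divergence is thus at most $(p+1)/2$. By the Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6), the two error probabilities of any test sum to at least $\frac12e^{-(p+1)/2}$, whatever the value of $\sigma_y$.

Suppose that $\check C$ has the stated limit in both models. Since $F_t$ is revealed, we can test by choosing the $\vartheta$ for which $\vartheta\mathbf 1^\top F_t$ is closer to $\check C$. This test errs only if $|\check C-C_{ti}|\ge|\mathbf 1^\top F_t|/(2\sqrt T)$. With probability tending to one, $\Sigma_{ti}\le c\sigma_y^2(1+\|F_t\|^2)/T$, where $c$ depends only on $p$. An error then requires
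$$
\Sigma_{ti}^{-1/2}|\check C-C_{ti}|\ge\sigma_y^{-1/2}\qquad\text{or}\qquad(\mathbf 1^\top F_t)^2\le4c\sigma_y(1+\|F_t\|^2).
$$
The limiting probabilities of both events vanish as $\sigma_y\to0$. A sufficiently small fixed $\sigma_y$ gives a contradiction. ∎

### A.7 Proof of Proposition 3

The statement is invariant under rotations of the factors, so we normalize them on the training sample. Each error has a bounded number of neighbors. The covariance matrix of all errors therefore has bounded operator norm. By coloring, the error array is also a sum of boundedly many arrays with independent entries. Applying (T1) to each gives
$$
\|\mathcal P_We\|=O_p\big(\gamma^{-1/2}(\sqrt T+\sqrt{N_x})+\omega\big)=O_p(\omega).
$$
Take $L_0$ to be the training rows of $L$. Then $\mathcal I_0$ has eigenvalues of order $N_y$, and $V_0$ is $q'$-regular for a constant $q'>0$. Thus $\mu\asymp N_y$, $\epsilon\to0$ and $h_i:=\lambda_i^\top\mathcal I_0^{-1}\lambda_i=O(1/N_y)$. Condition (a) of Lemma 3 holds, and condition (b) follows from Chebyshev's inequality.

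The errors of unit $i$ and period $t$ are independent of the training sample, and their covariance matrix has bounded operator norm. These properties give all the bounds on $e_{(i)}$ and $\varepsilon$ used in deriving (12)–(14). Hence (14) holds, with remainder $o_p(T^{-1/2}+N_y^{-1/2})$. Restoring the boundedly many deleted periods and units in the two regressions changes them by $O_p(1/T+1/N_y)$. ∎
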